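# When Is Honest Gossip Safe? A Network Dichotomy for Decentralized GP-UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

In gossip-based Gaussian process (GP) bandits, each agent adds its neighbors' arm–reward tuples to its own model. The neighbors chose those arms from data that the agent may never see. We determine exactly when this is harmless for honest agents who know the true prior and all run the recently proposed rule X-KB-UCB. Call an agent *anchored* if it can be reached, along gossip links, from an agent that holds all the data able to influence its own decisions. For every smooth kernel, an anchored agent has expected regret $O(\sqrt{T\beta_T\gamma_T})$, with no inflation of the confidence width. Conversely, for every large horizon $T$ there is a smooth kernel of polylogarithmic rank on which every unanchored agent has linear regret with probability tending to one. Two agents that each learn well alone can therefore both fail by exchanging correct observations. We also determine, up to logarithmic factors, the worst-case miscalibration caused by gossip.

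## 1 Introduction

GP-UCB (Srinivas et al., 2012) extends naturally to teams with limited bandwidth: agents share some observations and treat received observations as their own. X-KB-UCB (Anonymous, 2026) follows this design. Every $t_g$ rounds, each agent broadcasts only its latest arm and reward. The analysis concerns an *augmented agent*, whose data consist of its own tuples and those it receives.

The usual Bayesian analysis requires each arm to be determined by the earlier data in the model. An augmented agent violates this requirement. Suppose two arms have values $b+W$ and $b-W$. A neighbor measures $W$ privately, pulls the arm that looks better, and reports the result. The receiver sees a reward that tends to be high, but not the reason for the choice, and it overestimates $b$.

This raises a question about the network. For which gossip matrices and periods do such errors correct themselves, and for which can they stop the team from learning?

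Our contributions are the following.

1. **A guarantee for anchored agents.** An anchored agent keeps the single-agent regret rate even if its own confidence bands are invalid (Theorem 1).
2. **A matching impossibility.** On every network, all unanchored agents can fail at once (Theorem 2). There is no adversary or misspecification, and the action set is fixed. In particular, the regret bound stated for X-KB-UCB does not hold on general networks.
3. **The size of the miscalibration.** The mean squared standardized error of an augmented agent is at most of the order of the information gain. This order is attained up to logarithmic factors (Theorem 3).

Section 2 discusses earlier work and Section 3 gives the model. Section 4 defines anchoring, Section 5 states the results, and Section 6 applies them to common networks. Section 7 concludes. Proofs are in the appendix.

## 2 Related Work

**GP bandits.** The $\sqrt{T\beta_T\gamma_T}$ bounds of Srinivas et al. (2012) and Russo & Van Roy (2014) use the Gaussian conditional law of the reward. So does the Bayesian batch analysis of Desautels et al. (2014). In these works one learner selects every arm.

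**Decentralized and cooperative bandits.** Frequentist analyses, such as Dubey & Pentland (2020) and Madhushani et al. (2021), do not need this conditional law. For kernels, they pay with widths that grow with the information gain. Anonymous (2026) and Zerefa et al. (2024) instead apply the Gaussian law to partially shared data on general graphs. Our results show that this step can fail. Zerefa et al. study Thompson sampling, and we make no claim about its regret.

**Harm and benefit from other agents' data.** Extra communication can cause over-exploration (Liu et al., 2015), and data from one population can increase the regret on another (Raghavan et al., 2018). In the other direction, an agent can free-ride on a neighbor with low regret (Jung et al., 2020). Theorem 1 has a similar spirit, but concerns a listener that runs an unmodified rule on a biased model. We know of no earlier characterization of the networks on which sharing preserves Bayesian regret bounds.

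**Selection bias.** The bias above is an instance of non-ignorable or preferential sampling (Rubin, 1976; Diggle et al., 2010). Lattimore (2023) and Hu & Simchi-Levi (2026) construct adaptive designs that force wide frequentist confidence intervals.

The closest construction to ours is by Hamidi & Bayati (2020). They make linear Thompson sampling fail by stacking biased blocks and pointing the optimal arm against the accumulated bias. We borrow that idea. Their examples use a wrong prior or noise law. Here both laws are correct, and the agents' own UCB decisions must create and preserve the bias.

## 3 Problem and Notation

There are $N$ agents. In round $t$, agent $a$ pulls $x_{a,t}\in D$ and observes $y_{a,t}=f(x_{a,t})+\varsigma_{a,t}$. The noises are independent $\mathcal N(0,\sigma_n^2)$ variables, with $\sigma_n>0$. With $f^*=\max_Df$, the regret of $a$ is
$$R_{a,T}=\sum_{t\le T}\big(f^*-f(x_{a,t})\big).$$

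In every round $t\ge2$ divisible by $t_g$, agent $a$ receives $(x_{v,t-1},y_{v,t-1},t-1)$ from each $v\ne a$ with probability $P(a,v)$. These *delivery coins* are mutually independent, and independent of $f$ and the noise.

### 3.1 Reward model

**Assumption 1.** The set $D\subset[0,1]^d$ is compact and convex, and $f\sim\mathcal{GP}(0,k)$ with $k(x,x)\le1$. For some $q_1,q_2\ge1$,
$$\Pr\Big(\sup_D|\partial_jf|\ge u\Big)\le q_1e^{-(u/q_2)^2}\qquad(u\ge0,\ j\le d).$$

For a data set $\mathcal D$ with Gram matrix $\mathbf K$ and rewards $\mathbf y$, write
$$\mu_{\mathcal D}(x)=\mathbf k(x)^\top(\mathbf K+\sigma_n^2I)^{-1}\mathbf y,\qquad \sigma^2_{\mathcal D}(x)=k(x,x)-\mathbf k(x)^\top(\mathbf K+\sigma_n^2I)^{-1}\mathbf k(x).\tag{1}$$
These formulas need not be the true conditional moments of $f$.

The information gain $\gamma_m$ is the maximum of $\frac12\log\det(I+\sigma_n^{-2}\mathbf K)$ over $m$ points, with repetition allowed. It satisfies $\gamma_{NT}\le N\gamma_T$.

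### 3.2 Arm selection

Let $\mathcal D^-_{a,t}$ and $\mathcal D^+_{a,t}$ be the data of $a$ just before and just after the deliveries of round $t$. Let $\mu^\pm_{a,t}$ and $\sigma^\pm_{a,t}$ be the corresponding quantities (1). X-KB-UCB plays
$$x_{a,t}\in\arg\max_D U_{a,t},\qquad U_{a,t}=\mu^-_{a,t}+\sqrt{\beta_t}\,\sigma^+_{a,t}.\tag{2}$$
Ties are broken by any measurable function of the agent's data.

For $\delta\in(0,1)$, the base schedule is
$$\alpha_t=2\log\frac{4\pi t^2}{3\delta}+2d\log\Big(t^2dq_2\sqrt{\log(8dq_1/\delta)}\Big).$$
Anonymous (2026) analyzes $\beta_t=e^{2C_a}\alpha_t$ at gossip rounds and $\beta_t=\alpha_t$ otherwise, where one may take $C_a=(N-1)/(2\sigma_n^2)$. We allow any deterministic $\beta_t\ge\alpha_t$ and put $\bar\beta=\max_{t\le T}\beta_t$.

## 4 Anchored Agents

Draw an edge $v\to a$ when $v\ne a$ and $P(a,v)>0$. The *ancestors* of $a$ are the agents with a directed path to $a$, including $a$ itself.

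**Definition 1.** An agent $c$ is **fully informed** if either

- it has no incoming edge, or
- $t_g=1$ and $P(c,v)=1$ for every ancestor $v\ne c$.

An agent is **anchored** if it has a fully informed ancestor.

For an anchored agent $a$, define
$$\Lambda_a=1+\min\sum_{i=1}^h\frac1{P(a_i,a_{i-1})}.$$
The minimum is over paths $a_0\to\dots\to a_h=a$ with $h\ge0$ and $a_0$ fully informed.

**Discussion.** For a fully informed agent, (1) is the true posterior. For other anchored agents it need not be. They are protected because good arms keep arriving from upstream, and regression predicts well on average at the arms it is shown.

## 5 Theoretical results

### 5.1 Prediction without calibration

The *stream* of agent $a$ lists the tuples it generates or receives. They are ordered by the round in which they were generated, with its own tuple first in each round.

**Lemma 1.** *Let $(x_j,y_j)_{j\le m}$ be the part of any agent's stream generated in rounds $1,\dots,T$. Let $\mu_j$ be the mean (1) of its first $j$ tuples. With $G=\sqrt{(1+\sigma_n^2)NT\gamma_{NT}}$,*
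$$\mathbb E\sum_{j\le m}|f(x_j)-\mu_{j-1}(x_j)|\le2G,\qquad \mathbb E\sum_{j\le m}\|\mu_j-\mu_{j-1}\|_\infty\le2G.$$

### 5.2 Main theorems

**Theorem 1.** *Under Assumption 1, every anchored agent satisfies*
$$\mathbb ER_{a,T}\le t_g\Lambda_a\sqrt{(1+\sigma_n^2)T}\Big(\sqrt{2\bar\beta\gamma_T}+10\sqrt{N\gamma_{NT}}\Big)+t_g\Big(2\sqrt{\bar\beta}+19\Big).$$

The choice $\beta_t=\alpha_t$ is allowed, so the factor $e^{2C_a}$ is unnecessary for anchored agents.

**Theorem 2.** *Fix $N,P,t_g,\sigma_n,\delta$. For every sufficiently large integer $\ell$, there is a $C^\infty$ kernel on $D=[0,1]$ with the following properties.*

1. *Its rank is at most $\ell^{1000}$. It satisfies Assumption 1 with constants for which $\alpha_t\le\ell^{501}$ for all $t\le e^\ell$.*
2. *For every schedule with $\alpha_t\le\beta_t\le\ell\alpha_t$, with probability at least $1-e^{-\ell/3}$,*
$$f^*\ge\ell\quad\text{and}\quad f(x_{a,t})\le\frac3\ell f^*\quad\text{for every unanchored }a\text{ and every }t\le e^\ell.$$

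Call an agent *safe* if $\mathbb ER_{a,T}\le C\big(\sqrt{T\bar\beta\gamma_T}+\sqrt{\bar\beta}\big)$, with $C$ independent of the kernel and of $T$.

**Corollary 1.** *With either the base or the inflated schedule, an agent is safe if and only if it is anchored.*

*Proof.* Theorem 1 gives sufficiency. For necessity, take $\ell=\lceil\log T\rceil$ in Theorem 2. A kernel of rank $R$ has $\gamma_T\le\frac R2\log(1+T/\sigma_n^2)$. The safety bound would thus be $\sqrt T(\log T)^{O(1)}$, whereas $R_{a,T}\ge T$ with probability tending to one. ∎

Augmented regret includes the agent's own regret. The same example therefore contradicts Theorem 1 of Anonymous (2026) on every network with an unanchored agent.

Even a small polynomial inflation does not help. With $\ell=\lceil T^{1/10000}\rceil$ and $\beta_t=\ell\alpha_t$, unanchored agents still have linear regret. An isolated agent with the same kernel and schedule has expected regret $O(T^{0.6})$.

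The last result concerns the standardized error
$$\mathcal M_{a,T}(x)=\mathbb E\left[\frac{(f(x)-\mu^-_{a,T}(x))^2}{\sigma^-_{a,T}(x)^2}\right],\qquad k(x,x)>0,$$
which equals $1$ for a calibrated model.

**Theorem 3.** *Under Assumption 1, $\mathcal M_{a,T}(x)\le1+4\gamma_{NT}$ for every agent. If $a$ is unanchored and $T$ is large, then with either the base or the inflated schedule there are a kernel and a point $x$ such that*
$$\mathcal M_{a,T}(x)\ge\sqrt T\ge\gamma_{NT}/(\log T)^{600}.$$

## 6 Consequences for Common Networks

On a strongly connected network with $N\ge2$, all agents are safe if $t_g=1$ and some agent hears every other agent with probability one. Otherwise, no agent is safe. The table gives examples; links are lossless unless stated.

| Network | Period | Safe agents |
|---|---|---|
| Complete graph or undirected star | $t_g=1$ | All |
| Undirected path or ring, $N\ge4$ | Any | None |
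| Complete graph, $N\ge2$ | $t_g\ge2$ | None |
| Complete graph, $N\ge2$, every link lossy | Any | None |
| Any directed acyclic graph, possibly lossy | Any | All |

Adding communication can destroy safety. Two agents with $t_g=2$ and a one-way link are both safe. After the reverse link is added, neither is.

The criterion also gives a repair. In each strongly connected component with no incoming edge, let one agent ignore its messages while continuing to broadcast. Every agent is then anchored.

## 7 Conclusion

A condition on the gossip matrix and period decides whether X-KB-UCB keeps the Bayesian guarantee of a single agent: the agent must have a fully informed ancestor.

The characterization is a worst case over kernels. The kernel in Theorem 2 depends on the horizon, and its exponents are not optimized. We do not claim failure for squared exponential or Matérn kernels, or at practical horizons. Theorem 1 guarantees safety but not a speedup from cooperation. The corresponding classification for those kernels and for drifting rewards is left open.

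## A Appendix

The *pooled stream* lists all agents' tuples by round, in any fixed order within a round. Given the delivery coins, each arm is a function of earlier pooled tuples. Hence, given the coins and a pooled prefix, $f$ is Gaussian with moments (1). The same holds when we pool only a set of agents that is closed under taking ancestors.

Given the coins, the stream of $a$ is a fixed subsequence of the pooled stream that puts $a$ first. Both $\mathcal D^\pm_{a,t}$ are prefixes of the stream of $a$:

- $\mathcal D^+_{a,t}$ is exactly the part preceding the round-$t$ tuple of $a$.
- $\mathcal D^-_{a,t}$ contains all of the stream from rounds up to $t-2$.

### A.1 Proof of Lemma 1

Condition on the coins. Put $\gamma=\gamma_{NT}$ and $e_j=f(x_j)-\mu_{j-1}(x_j)$. Let $w_j$ be the variance (1) at $x_j$ computed from the first $j-1$ tuples. For any sequence of at most $NT$ arms,
$$\sum_j\frac{w_j}{\sigma_n^2+w_j}\le\sum_j\log(1+w_j/\sigma_n^2)\le2\gamma.\tag{3}$$

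On the reproducing kernel Hilbert space of $k$, define
$$J(g)=\|g\|_k^2+\sigma_n^{-2}\sum_{j\le m}(y_j-g(x_j))^2.$$
Its minimizer is $\mu_m$. Cholesky factorization gives the algebraic identity (see Zhdanov & Kalnishkan, 2013)
$$J(\mu_m)=\mathbf y^\top(\mathbf K+\sigma_n^2I)^{-1}\mathbf y=\sum_j\frac{(e_j+\varsigma_j)^2}{\sigma_n^2+w_j}.$$
The noise $\varsigma_j$ is independent of $(e_j,w_j)$. By (3),
$$\mathbb EJ(\mu_m)\ge m-2\gamma+\mathbb E\sum_j\frac{e_j^2}{\sigma_n^2+w_j}.\tag{4}$$

Let $\bar\mu$ be the pooled mean after $T$ rounds. The residual $y_j-\bar\mu(x_j)$ is the conditional mean of $\varsigma_j$, so its second moment is at most $\sigma_n^2$.

The successive pooled means form a martingale in the Hilbert space. Consider a pull at $x$ when the pooled covariance is $\bar k$, and put $\bar w=\bar k(x,x)$. The increment has conditional second moment $\|\bar k(\cdot,x)\|_k^2/(\sigma_n^2+\bar w)$. We have $\bar k(\cdot,x)=\Sigma k(\cdot,x)$ for an operator $0\preceq\Sigma\preceq I$, so $\|\bar k(\cdot,x)\|_k^2\le\bar w$. Applying (3) to the pooled stream gives
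$$\mathbb EJ(\mu_m)\le\mathbb EJ(\bar\mu)\le m+\min(2\gamma,NT).\tag{5}$$

By (4) and (5), $\mathbb E\sum_je_j^2\le4(1+\sigma_n^2)\gamma$. Cauchy–Schwarz and $m\le NT$ give the first claim.

For the second, the rank-one update formula gives
$$\|\mu_j-\mu_{j-1}\|_\infty\le\frac{\sqrt{w_j}\,|e_j+\varsigma_j|}{\sigma_n^2+w_j}.$$
By Cauchy–Schwarz and (3), the sum is at most $\sqrt{2\gamma J(\mu_m)}$. By (5), its expectation is at most $2\sqrt{NT\gamma}\le2G$. ∎

### A.2 Proof of Theorem 1

Write $u_{a,t}=\max_DU_{a,t}$, $\Delta_{a,t}=f^*-f(x_{a,t})$, and $G'=\sqrt{2(1+\sigma_n^2)T\bar\beta\gamma_T}$.

**Step 1: every agent nearly earns its index.** We have
$$u_{a,t}-f(x_{a,t})=\Big[\sqrt{\beta_t}\,\sigma^+_{a,t}+(\mu^-_{a,t}-\mu^+_{a,t})+(\mu^+_{a,t}-f)\Big](x_{a,t}).$$
The set $\mathcal D^+_{a,t}$ contains the agent's own past tuples. Applying (3) to its $T$ own pulls shows that the first terms sum to at most $G'$. Lemma 1 bounds the other two. Thus
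$$\mathbb E\sum_t\big(u_{a,t}-f(x_{a,t})\big)_+\le G'+4G.\tag{6}$$

**Step 2: fully informed agents.** We use the standard discretization argument. Put $n_t=t^2dq_2\sqrt{\log(8dq_1/\delta)}$. Divide $[0,1]^d$ into $\lfloor n_t\rfloor^d$ equal cubes, and select a point of $D$ in each cube that meets $D$. Assumption 1 gives $\mathbb E\sup|\partial_jf|\le q_2(\sqrt{\log q_1}+1)$. Restricting the maximum of $f$ to the selected points therefore loses at most $4/t^2$ in expectation.

If $c$ is fully informed, $\mathcal D^+_{c,t}$ is the pooled history of its ancestors. At each selected point, the Gaussian tail bound gives
$$\mathbb E\big(f-\mu^+_{c,t}-\sqrt{\beta_t}\,\sigma^+_{c,t}\big)_+\le e^{-\alpha_t/2}\le n_t^{-d}t^{-2}.$$
Hence
$$\mathbb E\Big[f^*-\max_D\big(\mu^+_{c,t}+\sqrt{\beta_t}\,\sigma^+_{c,t}\big)\Big]\le5/t^2.\tag{7}$$
By Lemma 1, replacing $\mu^+$ by $\mu^-$ costs at most $2G$ in total. With (6),
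$$\mathbb ER_{c,T}\le9+G'+6G.\tag{8}$$

At $t=1$, (7) gives $\mathbb Ef^*\le\sqrt{\bar\beta}+5$. Since $f$ and $-f$ have the same law, any single pull by any agent has expected regret at most $2\sqrt{\bar\beta}+10$.

**Step 3: transfer along an edge.** Let $v\to a$ and $p=P(a,v)$. Call $\tau\le T$ a *broadcast round* if $t_g$ divides $\tau+1$. Its *block* consists of the rounds $t\ge1$ with $\tau-t_g<t\le\tau$. Define
$$\Xi_\tau=\max_{t\text{ in the block}}\big|f(x_{v,\tau})-\mu^-_{a,t}(x_{v,\tau})\big|.$$
Since $u_{a,t}\ge\mu^-_{a,t}(x_{v,\tau})$, every $t$ in the block satisfies
$$\Delta_{a,t}\le\Delta_{v,\tau}+\Xi_\tau+\big(u_{a,t}-f(x_{a,t})\big)_+.\tag{9}$$

Suppose the round-$\tau$ tuple of $v$ reaches $a$ and has position $j$ in its stream. Then $\Xi_\tau$ is at most $|e_j|$ plus the sum of $\|\mu_i-\mu_{i-1}\|_\infty$ over tuples generated in rounds $\tau-t_g,\dots,\tau$. Each increment is counted for at most two values of $\tau$.

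The coin for this delivery is first used in round $\tau+1$, so it is independent of $\Xi_\tau$. Lemma 1 now gives
$$p\,\mathbb E\sum_\tau\Xi_\tau\le6G.$$

Put $B_a=\mathbb E\sum_\tau\Delta_{a,\tau}$. Summing (9) over $t=\tau$ and using (6) gives
$$B_a\le B_v+(G'+10G)/p.$$
Summing (9) over whole blocks, and adding the fewer than $t_g$ remaining rounds, gives
$$\mathbb ER_{a,T}\le t_g\Big[B_v+(G'+10G)/p+2\sqrt{\bar\beta}+10\Big].$$

Follow a path attaining $\Lambda_a$. Start from (8), use the bound on $B$ for every edge but the last, and use the regret bound for the last edge. This gives
$$\mathbb ER_{a,T}\le t_g\Big[\Lambda_a(G'+10G)+2\sqrt{\bar\beta}+19\Big].$$
For a path of length zero, this follows directly from (8). ∎

### A.3 Proof of Theorem 2

Every ancestor of an unanchored agent is unanchored. We may therefore discard the anchored agents and assume that no agent is fully informed.

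Divide all rewards by $\sigma_n$, so that the noise has variance one. Constants in $O(\cdot)$, and positive constants $c,c'$, depend only on $N,P,t_g,\sigma_n,\delta$. Throughout, $\ell$ is large.

The agents will pass through three phases. They first measure variables $W_i$. They then choose arms according to the estimated signs of the $W_i$, which biases their neighbors' estimates upward. Finally, this bias hides the optimal arms, and the agents never repeat the measurements that would remove it.

#### A.3.1 Construction

Set
$$s=\ell^{-9},\quad L=\ell^{23},\quad\eta=\ell^{-40},\quad\lambda=\ell^{-100},\quad r=\ell^{500},\quad r_0=r/\ell^2.$$
Let $K$ be any integer with $\ell^{450}\le K\le e^{\ell/2}$. Theorem 2 uses $K=\ell^{450}$. Put
$$t_1=Kr+1,\qquad t_2=t_1+\lfloor K/N\rfloor,\qquad I_j=\{(j-1)r+1,\dots,jr\}.$$

There are $t_1$ *probe groups* and $K$ *choice groups*. Each group $g$ has a base variable $b_g\sim\mathcal N(0,s_g^2)$.

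- For probe group $i$, the base is written $b_i$. The variances $s_i^2$ decrease strictly with $i$ and lie in $[s^2+s^4/8,\ s^2+s^4/4]$.
- For choice group $j$, the base is written $b'_j$ and has variance $s^2$.

Let $W_i,z_{g,l},\zeta_i,H_i$ be standard normal. All these variables and the bases are independent. Define
$$\bar\nu=s^2-s^4/4,\qquad\theta=\sqrt{1-\eta^2/\bar\nu},\qquad Z=\frac1{s\sqrt K}\sum_{j\le K}b'_j.$$
The arms are as follows, where $\omega$ ranges over all sign vectors of the appropriate length.

| Arm | Value |
|---|---|
| Lead arm of probe group $i$ | $b_i+\lambda W_i$ |
| Lead arms of choice group $j$ | $b'_j+\lambda r^{-1/2}\sum_{i\in I_j}\omega_iW_i$ |
| Spare arms of any group $g$, for $l\le L$ | $\theta b_g+\eta z_{g,l}$ |
| Decoy arms | $\frac s4r_0^{-1/2}\sum_{i\le r_0}\omega_i\zeta_i$ |
| Target arms | $\frac s4\big(r^{-1/2}\sum_{i\le r}\omega_iH_i-Z\big)$ |

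**Embedding in $[0,1]$.** Write the values as $\phi_0^\top\vartheta,\dots,\phi_Q^\top\vartheta$, where $\vartheta$ is standard normal of dimension $R\le K\ell^{550}$. We have $2^r\le Q\le e^r$ and $\|\phi_i\|\le2s$.

Fix a smooth increasing bijection $\psi$ of $[0,1]$ whose derivatives all vanish at both ends. Set
$$\phi\big((i+u)/Q\big)=(1-\psi(u))\phi_i+\psi(u)\phi_{i+1},\qquad u\in[0,1].$$
In the original units, the kernel is $k(x,x')=\sigma_n^2\phi(x)^\top\phi(x')$. It is smooth, has rank at most $R$, and satisfies $k(x,x)\le1$.

We have $\sup|f'|\le Q\|\vartheta\|$ and $\Pr(\|\vartheta\|\ge u)\le2e^{-u^2/(4R)}$. So Assumption 1 holds with $q_1=2$ and $q_2=2Q\sqrt R$. Consequently, for $t\le e^\ell$,
$$r\le\alpha_t\le3r,\qquad r\le\beta_t\le\ell^2r.$$

As a function of $\phi$, the index (2) is a linear function plus a Euclidean norm. No two $\phi_i$ are positive multiples of each other. By the strict triangle inequality, only the listed arms can maximize the index.

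For a linear function $\xi$ of $\vartheta$, we write $\mu(\xi)$ and $\sigma(\xi)$ for the analogues of (1). These are the conditional moments that would apply if the arms in the data set had been fixed in advance.

#### A.3.2 The effect of hidden data

Let $O_{a,i}$ be the set of agents whose round-$i$ tuple belongs to the stream of $a$. Put
$$X_{a,i}=\sum_{u\in O_{a,i}}\varsigma_{u,i},\qquad\bar X_i=\sum_u\varsigma_{u,i}.$$
Conditioning on the coins and using symmetry among the noises gives
$$\mathbb E\big[(\bar X_i-X_{a,i})\operatorname{sgn}X_{v,i}\big]=\sqrt{\frac2\pi}\ \mathbb E\frac{|O_{v,i}\setminus O_{a,i}|}{\sqrt{|O_{v,i}|}}.$$
This is periodic in $i$ with period $t_g$. Let $\kappa_{a,v}\ge0$ be its average over a period.

**Every agent $a$ has an edge $v\to a$ with $\kappa_{a,v}>0$.** Since $a$ is not fully informed, it has an incoming edge. There are three cases.

- If $t_g\ge2$, any incoming edge works, because $v\in O_{v,i}\setminus O_{a,i}$ in rounds that are not broadcast.
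- If $t_g=1$ and some incoming edge has $P(a,v)<1$, that edge works for the same reason.
- Otherwise, $a$ has an ancestor at distance exactly two, say $w\to v\to a$. Then $w\in O_{v,i}\setminus O_{a,i}$ with positive probability.

#### A.3.3 A good event

For a tuple $p$ from group $g$, write its arm's value as $c_pb_g+h_p$. Here $c_p=1$ for a lead arm and $c_p=\theta$ for a spare arm.

Let $\mathcal E$ be the event that the following statements hold through round $e^\ell$.

**(E1)** All coordinates of $\vartheta$, all noises, and $Z$ have absolute value at most $\ell$. Also $\|H\|_1\ge r/2$, $\ r_0/2\le\|\zeta\|_1\le r_0$, and $\|\zeta\|_2\le2\sqrt{r_0}$.

**(E2)** For every group $g$ and every prefix of an agent's stream or of the pooled stream,
$$\Big|\sum_{p\in g}c_p\varsigma_p\Big|\le\frac s2\sum_{p\in g}c_p^2+\frac\ell s.$$

**(E3)** Whenever the lead arm $(j,\omega)$ of a choice group is pulled, the pooled mean $\bar\mu$ before that round satisfies
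$$\Big|r^{-1/2}\sum_{i\in I_j}\omega_i\big(W_i-\bar\mu(W_i)\big)\Big|\le\ell.$$

**(E4)** For all $a,v,j$, at most $2s\ell^2r$ indices $i\in I_j$ have $|X_{v,i}|\le s\ell^2$, and
$$\Big|\frac1r\sum_{i\in I_j}(\bar X_i-X_{a,i})\operatorname{sgn}X_{v,i}-\kappa_{a,v}\Big|\le s.$$

**(E5)** For every edge $v\to a$ and every $0\le m\le K$, at least $cm-\ell^2$ of the tuples generated by $v$ in rounds $t_1+1,\dots,t_1+m$ reach $a$.

**(E6)** Every decoy arm $x$ satisfies $U_{a,t}(x)\ge f(x)$ for all $a,t$.

We claim that $\Pr(\mathcal E)\ge1-e^{-\ell/3}$.

Gaussian concentration gives (E1). For (E2), apply Ville's inequality to the martingales $\exp(\pm s\sum c_p\varsigma_p-\frac{s^2}2\sum c_p^2)$. The total failure probability is at most $2(N+1)(t_1+K)e^{-\ell}$.

In (E3), $\omega$ is determined by the coins and the pooled history. Given these, the displayed sum is a centered Gaussian of variance at most one. The summands in (E4) are independent across $i$ and uniformly sub-Gaussian, and $\Pr(|X_{v,i}|\le u)\le u$. Statement (E5) is a binomial lower-tail bound. In each case a union bound suffices.

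For (E6), we use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable vectors $\varphi_p$ and standard Gaussian noise, put $V=I+\sum_p\varphi_p\varphi_p^\top$. With probability at least $1-e^{-\ell}$, at all times,
$$\Big\|\sum_p\varphi_p\varsigma_p\Big\|_{V^{-1}}^2\le\log\det V+2\ell.$$
Apply this to the decoy tuples in each agent's stream. Only these tuples involve $\zeta$, and they involve no other variable. With (E1),
$$\|\zeta-\mu(\zeta)\|_V\le\|\zeta\|_2+\sqrt{r_0\log(1+Ne^\ell)+2\ell}\le\sqrt{r/2}.$$
One round of deliveries changes $V$ to a matrix $V^+\preceq V+Ns^2I\preceq2V$. Hence $\sigma^+\ge\sigma^-/\sqrt2$ on decoy arms. Since $\beta_t\ge r$, (E6) follows.

The failure probabilities sum to at most $e^{-\ell/3}$, as claimed.

#### A.3.4 The bias

Say that $a$ has *visited* a group at round $t$ if $\mathcal D^+_{a,t}$ contains a tuple from it. Call a history *regular* if all its pulls obey these rules.

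- **(R1)** In round $i\le t_1$, every agent pulls the lead arm of probe group $i$. In rounds $t_1+1,\dots,t_2$, every agent pulls a lead arm of a choice group.
- **(R2)** An agent pulls a lead arm only from a group it has not visited. In a choice group, its sign vector maximizes $\mu^-_{a,t}$.
- **(R3)** No agent pulls from one group more than $L/(2N)+1$ times.
- **(R4)** No target arm is pulled.

In a regular history, each group has at most $N$ lead tuples and fewer than $L$ tuples in total.

**Lemma 2.** *Suppose $\mathcal E$ holds and the history before round $t\le e^\ell$ is regular. Then every agent $a$ satisfies:*

1. *$|\mu^-_{a,t}(x)|\le\lambda\sqrt r$ for every lead or spare arm $x$.*
2. *$\mu^-_{a,t}(Z)\ge-1$. If $t>t_2$, then $\mu^-_{a,t}(Z)\ge\ell^{35}\sqrt K$.*

*Proof.* First take any prefix of an agent's stream, or of the pooled stream, that contains only tuples from rounds before $t$. Let $\mu$ be its mean. Write $\tilde\xi=\xi-\mu(\xi)$ and $\rho_p=y_p-\mu(x_p)$. Formula (1) gives the normal equations
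$$\mu(\xi)=\sum_p\operatorname{Cov}(\xi,f(x))\big|_{x=x_p}\,\rho_p,\tag{10}$$
where the covariance is under the prior.

*Bases.* In group $g$ we have $\rho_p=\varsigma_p+c_p\tilde b_g+\tilde h_p$. Put
$$A_g=1+s_g^2\sum_{p\in g}c_p^2\in[1,3\ell^5].$$
By (R4), only tuples of $g$ involve $b_g$. Solving (10) for $\tilde b_g$, and using (E1) and (E2), gives
$$\tilde b_g=\frac{b_g-s_g^2\sum_{p\in g}c_p(\varsigma_p+\tilde h_p)}{A_g}=-\frac{s_g^2}{A_g}\sum_{p\in g}c_p\tilde h_p+O(s\ell).$$

Let $\Theta_g$ and $\Theta'_g$ be the sums of $|\tilde h_p|$ over the lead and spare tuples of $g$, respectively. The last display gives
$$|\rho_p-\varsigma_p|\le O(s\ell)+2(\Theta_g+\Theta'_g).$$
Equation (10) for $z_{g,l}$ gives $|\mu(z_{g,l})|\le\eta L\max_{p\in g}|\rho_p|$, so
$$\Theta'_g\le L\eta\ell+L^2\eta^2\max_{p\in g}|\rho_p|.$$
Together these imply $\Theta'_g=O(\ell^{-16}+\ell^{-34}\Theta_g)$. Therefore
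$$\rho_p=\varsigma_p+O(s\ell+\Theta_g),\tag{11}$$
$$\mu(b_g)=\frac{s_g^2}{A_g}\sum_{p\text{ lead in }g}\tilde h_p+O(s\ell+s^2\ell^{-34}\Theta_g).\tag{12}$$

*The variables $W_i$.* Let $M=\max_i|\mu(W_i)|$. In a probe group, $\Theta_g\le N\lambda(\ell+M)$. In a choice group, $\Theta_g\le N\lambda\sqrt r(\ell+M)$.

The variable $W_i$ occurs in at most $N$ probe tuples, with coefficient $\lambda$. It occurs in at most $N$ choice tuples, with coefficient $\pm\lambda/\sqrt r$. By (10) and (11),
$$\mu(W_i)=\lambda\sum_{p\text{ lead in probe }i}\varsigma_p+O\big(\lambda s\ell+\lambda^2(\ell+M)\big).$$
Taking the maximum over $i$ gives $M=O(\lambda\ell)$. Substituting back,
$$\mu(W_i)=\lambda\Big(\sum_{p\text{ lead in probe }i}\varsigma_p+O(s\ell)\Big).\tag{13}$$

*Choice tuples.* Now take the prefix $\mathcal D^-_{a,t}$. Let $p$ be a lead tuple $(j,\omega)$ in it, generated by agent $v$ in a round $t'>t_1$. For $i\in I_j$ we have $i\le t_1-1\le t'-2$. The sum in (13) therefore equals

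- $X_{a,i}$ for the prefix $\mathcal D^-_{a,t}$,
- $X_{v,i}$ for the prefix $\mathcal D^-_{v,t'}$,
- $\bar X_i$ for the pooled prefix before round $t'$.

By (R2) and (13), $\omega_i=\operatorname{sgn}X_{v,i}$ whenever $|X_{v,i}|>s\ell^2$. Put $\Gamma=\lambda^2\sqrt r=\ell^{50}$. Using (E3) and (13), and then (E4) and (E1),
$$\tilde h_p=O(\lambda\ell)+\Gamma\Big(\frac1r\sum_{i\in I_j}\omega_i(\bar X_i-X_{a,i})+O(s\ell)\Big)=\Gamma\big(\kappa_{a,v}+O(\ell^{-6})\big).\tag{14}$$
The exceptional indices contribute $O(s\ell^2\cdot\ell)=O(\ell^{-6})$ to the average.

Thus $\Theta_g$, $|\rho_p|$ and $|\mu(b_g)|$ are $O(\Gamma)$ in every group. With the bounds on $M$ and $\mu(z_{g,l})$, every lead or spare arm has mean $O(\ell\Gamma)$. Since $\lambda\sqrt r=\ell^{150}$, part 1 follows.

*Summing the bias.* A choice group with no tuple in the prefix has $\mu(b'_j)=0$. In particular, $\mu(Z)=0$ for $t\le t_1+1$. For any other choice group, (12) and (14) give
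$$\mu(b'_j)\ge s^2\Gamma\Big(\frac1{3\ell^5}\sum_{p\text{ lead in }j}\kappa_{a,v(p)}-O(\ell^{-6})\Big),$$
where $v(p)$ is the agent that generated $p$.

For $t\ge t_1+2$, put $m=\min(t-2,t_2-1)-t_1$. At most $N(m+2)$ choice groups have a tuple in the prefix. Choose an edge $v\to a$ with $\kappa_{a,v}>0$. By (R1) and (E5), the prefix contains at least $cm-\ell^2$ lead choice tuples from $v$. All the $\kappa$'s are nonnegative, so
$$\mu(Z)\ge\frac{s\Gamma}{\sqrt K}\Big(\frac{\kappa_{a,v}(cm-\ell^2)}{3\ell^5}-O(\ell^{-6})(m+2)\Big)\ge\frac{\ell^{41}}{\sqrt K}\big(c'\ell^{-5}m-1\big).$$
This is at least $-1$. If $t>t_2$, then $m=\lfloor K/N\rfloor-1$, and it is at least $\ell^{35}\sqrt K$. ∎

#### A.3.5 The history stays regular

Work on $\mathcal E$ and suppose the history before round $t\le e^\ell$ is regular. Fix an agent, and abbreviate $U=U_{a,t}$, $\sigma=\sigma^+_{a,t}$ and $\beta=\beta_t$. We show that its pull in round $t$ obeys (R1)–(R4).

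By Lemma 2, every lead or spare arm satisfies
$$\big|U(x)/\sqrt\beta-\sigma(x)\big|\le\lambda.\tag{15}$$
Every target arm has mean $-\frac s4\mu^-_{a,t}(Z)$, so
$$U(x)\le\frac s4\Big(\sqrt{2\beta}-\mu^-_{a,t}(Z)\Big)\le\frac s2\sqrt\beta.\tag{16}$$

Write $\nu=\sigma^2(b_g)$. Every group has a spare arm that nobody has pulled. Its variance is
$$\theta^2\nu+\eta^2=\nu+\eta^2(1-\nu/\bar\nu).\tag{17}$$

**Rule (R2).** In a visited group, conditioning on just one of its tuples gives
$$\nu\le\Big(s_g^{-2}+\frac{\theta^2}{1+\eta^2}\Big)^{-1}\le s^2-s^4/2.\tag{18}$$
By (17), an unused spare arm then has standard deviation at least $\sqrt\nu+\eta^2s/8$. A lead arm has standard deviation at most $\sqrt\nu+\lambda$. Since $\eta^2s/8=\ell^{-89}/8>3\lambda$, (15) shows that the spare arm has the larger index.

If choice group $j$ is unvisited, the variables $b'_j$ and $W_i$, $i\in I_j$, lie in distinct diagonal blocks of the precision matrix. Its lead arms therefore have equal variances, and the mean determines $\omega$. This proves (R2).

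We record two further facts.

- In an unvisited group, the best lead arm has index at least $s_g\sqrt\beta$, because some lead arm has nonnegative mean. Every spare arm has mean zero and, by (17), index below $s_g\sqrt\beta$.
- In a visited group, (15) and (18) bound every index by $(s-s^3/4+\eta+\lambda)\sqrt\beta<s\sqrt\beta$.

**Rounds $t\le t_1$.** Exactly the probe groups $1,\dots,t-1$ have been visited. The lead arm of probe group $t$ has index
$$\sqrt{\beta(s_t^2+\lambda^2)}\ge(s+s^3/20)\sqrt\beta.$$
It beats its own spare arms and all arms of the other probe groups. Choice-group arms have index at most $(s+2\lambda)\sqrt\beta$, decoy arms have index $s\sqrt\beta/4$, and target arms obey (16). So this lead arm is pulled.

**Rounds $t_1<t\le t_2$.** All probe groups have been visited. At most $N(t-t_1-1)<K$ choice groups have been visited, so some lead arm of an unvisited choice group has index at least $s\sqrt\beta$. Spare arms, visited groups, decoy arms and target arms all have smaller indices. A lead arm of an unvisited choice group is therefore pulled.

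These two cases prove (R1). They also give (R3) and (R4) for $t\le t_2$, since each pull is the agent's first in its group.

**Rounds $t>t_2$.** By (E1) and (E6), the best decoy arm has index at least
$$s\sqrt{r_0}/8=\ell^{-10}\sqrt r/8>0.$$
Lemma 2 gives $\mu^-_{a,t}(Z)\ge\ell^{260}>\sqrt{2\beta}$. By (16), every target arm has negative index. This proves (R4).

Finally, suppose the agent holds $m\ge L/(2N)$ tuples from group $g$. For fixed arms, the estimator $m^{-1}\sum_py_p/c_p$ of $b_g$ has root mean squared error at most $2(m^{-1/2}+\eta)$. This bounds $\sigma(b_g)$. Every arm in the group thus has index at most
$$\lambda\sqrt r+\ell\sqrt r\,(2m^{-1/2}+3\eta)=O(\ell^{-21/2}\sqrt r).$$
This is below the best decoy index, which proves (R3).

By induction, the history is regular through round $e^\ell$.

#### A.3.6 Regret

By (E1), some target arm has value at least $s\sqrt r/9$. Every listed non-target arm has value at most $s\sqrt{r_0}/4=s\sqrt r/(4\ell)$. No target arm is pulled, so $f(x_{a,t})\le3f^*/\ell$ for all $a$ and all $t\le e^\ell$. In the original units, $f^*\ge\sigma_n\ell^{241}/9\ge\ell$. ∎

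### A.4 Proof of Theorem 3

**Upper bound.** Condition on the coins and apply Appendix A.1 to the prefix $\mathcal D^-_{a,T}$, with moments $\mu,\sigma$. The function $J$ is quadratic with minimizer $\mu$. Cauchy–Schwarz in its quadratic form gives
$$(\bar\mu(x)-\mu(x))^2\le\sigma^2(x)\big(J(\bar\mu)-J(\mu)\big).$$
By (4) and (5), $\mathbb E[J(\bar\mu)-J(\mu)]\le4\gamma_{NT}$.

Given the pooled history, $f(x)-\bar\mu(x)$ is centered, and its variance is at most $\sigma^2(x)$. Adding the two contributions gives $\mathcal M_{a,T}(x)\le1+4\gamma_{NT}$.

**Lower bound.** Use Appendix A.3 with $\ell=\lceil\log T\rceil$ and $K=\lfloor\sqrt T\rfloor$. For large $T$ we have $t_2<T\le e^\ell$. Fix one target arm $x$.

In the normalized units, $\sigma^-_{a,T}(x)\le s$. With probability at least $1/2$, both $\mathcal E$ and $|f(x)|\le s\ell$ hold. On that event, Lemma 2 gives $\mu^-_{a,T}(x)\le-\frac s4\ell^{35}\sqrt K$. Hence
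$$\mathcal M_{a,T}(x)\ge\frac12\Big(\frac14\ell^{35}\sqrt K-\ell\Big)^2\ge\sqrt T.$$
The rank is at most $K\ell^{550}$, so $\gamma_{NT}=O(K\ell^{551})\le\sqrt T(\log T)^{600}$. ∎
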